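\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\sT}{{\mathsf T}}
\newcommand{\hR}{\hat R}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bx}{\bm x}\newcommand{\bz}{\bm z}\newcommand{\bw}{\bm w}
\newcommand{\br}{\bm r}\newcommand{\bu}{\bm u}\newcommand{\bg}{\bm g}
\newcommand{\be}{\bm e}\newcommand{\bth}{\bm\theta}\newcommand{\bxi}{\bm\xi}
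\newcommand{\bD}{\bm\Delta}\newcommand{\bPi}{\bm\Pi}\newcommand{\bSig}{\bm\Sigma}
\newcommand{\bG}{\bm G}\newcommand{\bH}{\bm H}\newcommand{\bM}{\bm M}
\newcommand{\bS}{\bm S}\newcommand{\bI}{\bm I}\newcommand{\bR}{\bm R}
\newcommand{\bQ}{\bm Q}\newcommand{\bY}{\bm Y}\newcommand{\bB}{\bm B}

\title{Local minima of two-layer networks in high dimension:\\
A sharp threshold at one parameter per sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the empirical risk of a two-layer network with $k$ neurons, fitted to $n$ Gaussian
covariates in $\R^d$ and arbitrary labels. The sample size ranges from a large multiple of $d$
to a small multiple of $d^2$. We ask how many neurons are needed before every local minimizer
fits the data.

For a class of activations that includes erf, the sine and the Gaussian-smoothed ReLU, the
answer is $n/d$, with sharp constant. If $kd\ge(1+\eps)n$, all local minimizers with risk and
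weights of order one have small training error. If $kd\le(1-\eps)n$, this fails.
The first statement extends to general smooth activations once each neuron has one trainable
smoothing parameter. It rests on a bound for the Hessian that is uniform over weights and labels.

For the sine activation, a weak penalty replaces the restriction on the weights. As a consequence,
gradient flow fits arbitrary labels to any fixed accuracy with $(1+\eps)n$ parameters, from almost
every initialization of bounded penalized risk.
\end{abstract}

\tableofcontents

\section{Introduction}

Training a neural network is a non-convex problem, and yet local search usually fits the data once
the network is large enough. A model cannot interpolate $n$ generic real labels with fewer than $n$
parameters. Experiments indicate that poor local minima stop being an obstacle at a size comparable
to this minimum \cite{GSd19,SGd19}. Rigorous results, reviewed in Section \ref{sec:related}, mostly
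require far larger networks or describe only a neighborhood of a random initialization.

Asgari, Montanari and Saeed \cite{AMS25} developed a general theory of local minima for the regime in
which samples and parameters are proportional, with two-layer networks as a motivating example. They
bound the expected number of local minima by a variational formula. Its domain is cut out by two
conditions: finitely many scalar stationarity equations must hold, and the limiting spectrum of the
Hessian must be non-negative.

The objective of this paper is to find the width at which these two conditions can no longer be met
by a network that fails to fit the data. For a natural class of activations, this happens exactly
when the number of parameters crosses $n$. Three difficulties have to be overcome:
$(i)$~counting negative eigenvalues loses a factor of two;
$(ii)$~the bound on the Hessian must hold at points that depend on the data in an arbitrary way, with
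a width that may grow linearly in $d$;
$(iii)$~a descent method could avoid all local minima by escaping to infinity.

\subsection{Setting}

We are given covariates $\bx_1,\dots,\bx_n\in\R^d$ and labels $y_1,\dots,y_n$. For parameters
$\bw=(a_j,\bth_j,b_j)_{j\le k}\in\R^{k(d+2)}$, the network and its empirical risk are
\begin{equation}\label{eq:risk}
f(\bx;\bw):=\sum_{j=1}^k a_j\,\sigma(\ip{\bth_j}{\bx}+b_j),\qquad
\hR_n(\bw):=\frac1n\sum_{i=1}^n L\big(f(\bx_i;\bw),y_i\big).
\end{equation}
Primes on $L$ refer to its first argument. The residuals and the training error are
\begin{equation}\label{eq:err}
r_i:=L'\big(f(\bx_i;\bw),y_i\big),\qquad \Err(\bw):=\frac1n\sum_{i=1}^n\min\{r_i^2,1\}.
\end{equation}

\begin{example}[Regression]
For the square loss $L(f,y)=(f-y)^2/2$ we have $r_i=f(\bx_i;\bw)-y_i$. If $\Err(\bw)\le\delta^3$ with
$\delta\le1$, then all but a fraction $\delta$ of the labels are fitted to within $\delta$.
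\end{example}

\begin{example}[Classification]
For $y\in\{0,1\}$ and the cross-entropy loss $L(f,y)=\log(1+e^f)-yf$, the residual is the predicted
probability minus the label. The fraction of misclassified samples is at most $4\Err(\bw)$.
\end{example}

\subsection{Summary of approach and results: Curvature on the kernel of the Jacobian}

Let $v_{ij}:=\ip{\bth_j}{\bx_i}+b_j$. The Hessian along a perturbation $\bD=(\bD_j)_{j\le k}$ of the
vectors $\bth_j$ is
\begin{equation}\label{eq:hess}
\nabla^2\hR_n[\bD,\bD]=\frac1n\sum_{i}L_i''\Big(\sum_j a_j\sigma'(v_{ij})\ip{\bx_i}{\bD_j}\Big)^2
+\sum_j\frac{a_j}{n}\sum_i r_i\sigma''(v_{ij})\ip{\bx_i}{\bD_j}^2,
\end{equation}
where $L_i'':=L''(f(\bx_i;\bw),y_i)$. The first term has rank at most $n$. The second is block diagonal.
For large $n/d$ and bounded residuals, its $j$-th block has a nearly semicircular spectrum, centered at
$a_j\beta_j$ with
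\[
\beta_j:=\frac1n\sum_{i=1}^n r_i\,\sigma''(v_{ij}).
\]
Suppose that $\sigma''$ is a linear combination of $\sigma$, $\sigma'$ and $v\sigma'$. Then the
stationarity equations force $a_j\beta_j=0$, and half of the eigenvalues of the second term are negative.
A matrix of rank $n$ cannot compensate for them if $kd>2n$.

To remove the factor two, we compute a trace instead of counting eigenvalues. When $kd>n$, the first term
of \eqref{eq:hess} has a large kernel. We show that the trace of the second term on this kernel is
negligible. A positive semidefinite matrix with negligible trace on a subspace nearly annihilates that
subspace. So at a local minimizer the second term would have a large approximate kernel. This is
impossible, because its spectrum has a bounded density.

\paragraph*{Summary of main results:}
\begin{enumerate}
\item For general smooth activations, any $(1+\eps)n/d$ non-degenerate neurons carry many directions
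whose curvature is strictly below the level set by the $a_j\beta_j$ (Theorem \ref{thm:hess}).
\item For erf, the sine and related activations, local minimizers with risk and weights of order one have
small training error when $kd\ge(1+\eps)n$. The same holds for general activations with a trainable
smoothing parameter (Theorem \ref{thm:above}).
\item When $kd\le(1-\eps)n$, some labels produce a strict local minimizer with weights of order one and
training error bounded away from zero (Theorem \ref{thm:below}).
\item For the sine with a weak penalty, gradient flow reaches small training error when
$kd\ge(1+\eps)n$, from almost every starting point of bounded penalized risk (Theorem \ref{thm:sine}).
\end{enumerate}
``Small'' means below any prescribed $\eta>0$, provided $n/d$ and $d^2/n$ exceed a constant that depends
on $\eta$. We do not prove that the error is exactly zero.

\subsection{Related work}\label{sec:related}

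The Kac--Rice analysis of empirical risks was initiated in \cite{MBB20} and extended to a bounded number
of indices in \cite{AMS25}. It was applied to non-convex single-index models in \cite{MS26,MBB26}, where
the landscape simplifies as the sample size grows. Here it simplifies as the model grows. We take from
\cite{MBB20,AMS25} the observation that the spectrum of the Hessian concentrates much faster than the
number of candidate points grows. We do not need the Kac--Rice formula itself.

Landscape results for general activations require width of order $n$ \cite{NH17,VBB19}. For the quadratic
activation, width of order $\sqrt n$ suffices \cite{DL18}. Soudry and Carmon \cite{SC16} reach the count
$kd\ge n$ for differentiable local minima of leaky ReLU networks, after perturbing the slopes by noise
that is independent across samples. Most activation regions of mildly overparametrized ReLU networks are
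treated in \cite{KMTM24}. In the other direction, duplicating neurons can produce local minima of every
width \cite{FA00}. Non-global local minima also exist at every width, for some labels, once
$n>(d^2+3d)/2$ \cite{DLS19}.

Tangent kernel analyses show that the data can be fitted when the number of parameters exceeds $n$ by
polylogarithmic factors \cite{Dan20,MZ22,BAM22}. They concern a neighborhood of a random initialization,
where the Jacobian is well conditioned. We make no assumption on the Jacobian.

Our argument has two close precursors. The first is the jamming theory of \cite{GSd19,SGd19}. These papers
conjecture that a fraction $C_0>0$ of the eigenvalues of the residual part of the Hessian is negative, and
deduce by counting that poor minima disappear beyond $n/C_0$ parameters. They report $C_0\approx1/2$.
Relatedly, \cite{PB17} postulates that the two terms of the Hessian are free Wishart and Wigner matrices.
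The second precursor is the use of harmonic functions to exclude local minima of the population risk,
through complex weights \cite{APVZ14} or specially designed activations \cite{PRSZ18}. The identity
$a_j\beta_j=0$ is an empirical version of that idea. To our knowledge, no sharp threshold was previously
proved for the landscape of real networks with a standard smooth activation.

\subsection*{Notations}

The Euclidean, Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$
and $\|\cdot\|_*$. For a symmetric matrix, $\bM=\bM_+-\bM_-$ is the decomposition into positive and
negative parts. Since $\Tr\bM_-=\max\{-\Tr(\bm P\bM):\bm0\preceq\bm P\preceq\bI\}$, the map
$\bM\mapsto\Tr\bM_-$ is $1$-Lipschitz in nuclear norm, and it does not increase under compression to a
subspace. For $\bu\in\R^n$ we write
\[
[\bu]:=\Big(\frac1n\sum_{i=1}^n\min\{u_i^2,1\}\Big)^{1/2},
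\qquad\text{so that}\qquad \big|[\bu]-[\bu']\big|\le n^{-1/2}\|\bu-\bu'\|.
\]
An $n\times k$ array $(u_{ij})$ has rows $\bu_i$ and columns $\bu_{\cdot j}$. The letter $Z$ denotes a
standard normal variable. Positive constants $c,C$ may change from line to line and never depend on
$n,d,k$.

\section{Main results I: General activations}

\subsection{Definitions}

\begin{definition}\label{def:whp}
A property holds \emph{with high probability} if there is a constant $C$, depending only on the quantities
fixed in the statement, such that it holds with probability at least $1-Ce^{-d/C}$ whenever
\begin{equation}\label{eq:regime}
Cd\le n\le d^2/C .
\end{equation}
\end{definition}
This range contains the proportional regime $n/d\to\alpha$ for every large $\alpha$. At its upper end, the
critical width $n/d$ is proportional to $d$.

In this section each neuron may have its own activation $\sigma_j$. We define
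\[
\beta_j:=\frac1n\sum_{i=1}^n r_i\sigma_j''(v_{ij}),\qquad
\tau_j:=\big[(r_i\sigma_j''(v_{ij}))_{i\le n}\big],\qquad
\varsigma_j:=\min\Big\{\frac dn,\ |a_j|\sqrt{\frac dn}\Big\}.
\]

\subsection{General assumptions}

\begin{assumption}[Data]\label{ass:data}
The $\bx_i$ are i.i.d.\ $\mathcal N(\bm0,\bI_d)$. The labels are arbitrary and may depend on all the
covariates.
\end{assumption}

\begin{assumption}[Loss]\label{ass:loss}
For each $y$, the function $L(\cdot,y)$ is $C^2$, with $L\ge0$ and $L''\le1$.
\end{assumption}
Convexity is not required. Taylor's formula at $f-L'(f,y)$ gives $(L')^2\le2L$, and hence
\begin{equation}\label{eq:resid}
\|\br\|^2\le 2n\,\hR_n(\bw).
\end{equation}

\begin{assumption}[Activations]\label{ass:act}
Each activation is $C^3$, and its first three derivatives are bounded by one in absolute value.
\end{assumption}

\subsection{A uniform bound on the Hessian}

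\begin{theorem}\label{thm:hess}
There is a universal constant $c_*>0$ with the following property. Fix $\eps,\tau\in(0,1)$ and $K\ge1$.
Under Assumptions \ref{ass:data} to \ref{ass:act}, there is $c_1=c_1(\eps,\tau,K)>0$ such that, with high
probability, the following holds for all widths, labels, activations and parameters $\bw$ with
$\|\br\|\le K\sqrt n$.

Let $J$ be any set of $\lceil(1+\eps)n/d\rceil$ neurons satisfying
\begin{equation}\label{eq:active}
0<|a_j|\le K\sqrt{d/n},\qquad \|\bth_j\|\le K,\qquad \tau_j\ge\tau .
\end{equation}
Then there is a subspace of perturbations $\bD=(\bD_j)_{j\in J}$, of dimension at least $c_1n$, on which
\begin{equation}\label{eq:main}
\nabla^2\hR_n(\bw)[\bD,\bD]\le\sum_{j\in J}\big(a_j\beta_j-c_*\eps^4\tau^2\,\varsigma_j\big)\|\bD_j\|^2 .
\end{equation}
\end{theorem}

\begin{remark}
The point $\bw$ need not be stationary. Neurons may coincide or cancel each other, and nothing is assumed
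about the neurons outside $J$. The gain $c_*\eps^4\tau^2$ does not depend on $K$, which will be essential in
Section \ref{sec:sine}.
\end{remark}

\section{Main results II: The threshold}

\subsection{Assumptions on the activation}

\begin{assumption}[Analyticity]\label{ass:analytic}
The activation $\sigma$ is real analytic on $\R$ and is not affine.
\end{assumption}

\begin{definition}
The activation $\sigma$ is of \emph{Hermite type} if, for some real constants $q_0,q_1,q_2$,
\begin{equation}\label{eq:ode}
\sigma''(v)=(q_0+q_1v)\,\sigma'(v)+q_2\,\sigma(v).
\end{equation}
\end{definition}

The following activations are of Hermite type and satisfy Assumptions \ref{ass:act} and \ref{ass:analytic}:
\[
\begin{array}{lll}
\text{sigmoidal:}&\sigma(v)=\operatorname{erf}(v/\sqrt2),&\sigma''=-v\sigma';\\
\text{smoothed ReLU:}&\sigma(v)=\E\max\{v+Z,0\},&\sigma''=\sigma-v\sigma';\\
\text{periodic:}&\sigma(v)=\sin v,&\sigma''=-\sigma;\\
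\text{bump:}&\sigma(v)=e^{-v^2/2}/2,&\sigma''=-v\sigma'-\sigma .
\end{array}
\]
For other activations we consider the \emph{network with trainable smoothing}. Its $j$-th neuron has one
more parameter $h_j>0$ and uses the activation $\sigma_{h_j}$, where
$\sigma_h(v):=\E\,\sigma(v+\sqrt h\,Z)$.

For $A\ge1$, we consider the parameters whose risk and weights are of order one:
\[
\mathcal W_A:=\Big\{\bw:\ \hR_n(\bw)\le A,\ \ \sum_j a_j^2\le A^2,\ \
A^{-1}\le\|\bth_j\|\le A\ \text{ and }\ |b_j|\le A\ \text{ for all }j\Big\}.
\]
With trainable smoothing we also require $A^{-1}\le h_j\le A$. The bound on $(a_j)$ matches the usual
scaling $a_j\asymp k^{-1/2}$. Two-sided bounds on the weights also appear in \cite[Theorem 1]{AMS25}.

\subsection{Above the threshold}

\begin{theorem}\label{thm:above}
Let Assumptions \ref{ass:data} to \ref{ass:analytic} hold, and consider either
\begin{enumerate}
\item[(a)] the network \eqref{eq:risk}, with $\sigma$ of Hermite type; or
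\item[(b)] the network with trainable smoothing, with no further condition on $\sigma$.
\end{enumerate}
Fix $\eps,\eta\in(0,1)$ and $A\ge1$. With high probability, for every $k\ge(1+\eps)n/d$ and all labels,
every local minimizer $\bw$ of $\hR_n$ that belongs to $\mathcal W_A$ satisfies $\Err(\bw)\le\eta$.
\end{theorem}

\begin{remark}[Fixed second layer]
For erf we have $q_0=q_2=0$. The proof then also applies when the $a_j\neq0$ are frozen and the biases are
absent. With the cross-entropy loss, this is the two-layer model of \cite[Example 2]{AMS25}.
\end{remark}

\begin{remark}[Scope]
Up to rescaling, case (b) covers tanh, softplus and GELU. We make no claim for these activations without
smoothing, since stationarity then does not control $\beta_j$. The theorem concerns local minimizers of the
unconstrained risk, and it does not prevent a descent method from leaving $\mathcal W_A$.
Section \ref{sec:sine} resolves this point for the sine.
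\end{remark}

\subsection{Below the threshold}

Let $\be_1,\dots,\be_d$ be the canonical basis of $\R^d$.

\begin{theorem}\label{thm:below}
Consider the network \eqref{eq:risk} with the square loss, under Assumptions \ref{ass:data}, \ref{ass:act}
and \ref{ass:analytic}. For each $\eps\in(0,1)$ there is $\eta=\eta(\eps,\sigma)>0$ such that the following
holds with high probability. Let $1\le k\le(1-\eps)n/d$, and let $\bw$ satisfy
\begin{equation}\label{eq:point}
|a_j|=\sqrt{2/k},\qquad\bth_j=\sqrt2\,\be_j,\qquad b_j=0 .
\end{equation}
Then there are labels for which $\nabla\hR_n(\bw)=\bm0$, $\nabla^2\hR_n(\bw)\succ\bm0$,
$\hR_n(\bw)\le1/2$ and $\Err(\bw)\ge\eta$.
\end{theorem}

This point lies in $\mathcal W_2$. Hence the factor $1+\eps$ in Theorem \ref{thm:above}(a) cannot be
replaced by $1-\eps$.

\section{Application: Sinusoidal networks and gradient flow}\label{sec:sine}

Take $\sigma=\sin$. On the open set $\mathcal D:=\{\bw:\sqrt k|a_j|>1,\ \|\bth_j\|>1\text{ for all }j\}$,
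define
\begin{equation}\label{eq:pen}
\hR_{n,\lambda}(\bw):=\hR_n(\bw)+\frac\lambda k\sum_{j=1}^k
\Big\{\Psi\big(\sqrt k|a_j|\big)+\Psi\big(\|\bth_j\|\big)\Big\},\qquad
\Psi(t):=\log\frac{t^4}{t^2-1}.
\end{equation}
The penalty does not depend on the data, and it vanishes pointwise as $\lambda\to0$. On $(1,\infty)$, the
function $\Psi$ diverges at both ends, is minimal at $\sqrt2$, and satisfies
\begin{equation}\label{eq:Psi}
\Psi(t)\ge2\log t,\qquad t\,\Psi'(t)\le2 .
\end{equation}

\begin{theorem}\label{thm:sine}
There is a universal constant $c>0$ with the following property. Fix $\eps,\eta\in(0,1)$, $B\ge1$ and
$0<\lambda\le c\,\eps^4\eta^3$. Under Assumptions \ref{ass:data} and \ref{ass:loss}, with high probability,
the following hold for every $k\ge(1+\eps)n/d$ and all labels.
\begin{enumerate}
\item If $\bw\in\mathcal D$ satisfies $\hR_{n,\lambda}(\bw)\le B$, $\nabla\hR_{n,\lambda}(\bw)=\bm0$ and
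$\nabla^2\hR_{n,\lambda}(\bw)\succeq\bm0$, then $\Err(\bw)\le\eta$.
\item Suppose each $L(\cdot,y)$ is real analytic. For Lebesgue-almost every $\bw_0\in\mathcal D$ with
$\hR_{n,\lambda}(\bw_0)\le B$, the gradient flow of $\hR_{n,\lambda}$ started at $\bw_0$ converges to a point
$\bw_\infty$ with $\Err(\bw_\infty)\le\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}[Initialization]
Take the square loss and labels with $\sum_iy_i^2\le n$. Choose $\sqrt k|a_j|,\|\bth_j\|\in[2,3]$ and give
the $a_j$ independent uniform signs. The expected initial risk is then at most $5$, whatever the directions
of the $\bth_j$. In particular the neurons may start almost identical, so that the initial Jacobian is close
to a matrix of rank $O(d)$.
\end{remark}

\begin{remark}[Tightness]
The point \eqref{eq:point} minimizes the penalty. For $kd\le(1-\eps)n$ and the labels of
Theorem \ref{thm:below}, it is therefore a non-degenerate local minimizer of $\hR_{n,\lambda}$ for every
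$\lambda$, and it attracts an open set of initial conditions. So both parts of Theorem \ref{thm:sine} fail
below the threshold.
\end{remark}

\section{General activations: Proof of Theorem \ref{thm:hess}}

\subsection{Preliminaries}

The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:events}
There is a universal constant $C_0$ such that, with high probability:
\begin{enumerate}
\item[(E1)] $\|\bx_i\|^2\le2d$ for all $i$.
\item[(E2)] $\|\sum_iu_i(\bx_i\bx_i^\sT-\bI_d)\|_F\le C_0d\,\|\bu\|$ for all $\bu\in\R^n$.
\item[(E3)] $\big|\frac1n\#\{i:\ip{\be}{\bx_i}\in I\}-\P(Z\in I)\big|\le C_0\sqrt{d/n}$ for all unit vectors
$\be$ and all intervals $I$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Few small eigenvalues]\label{lem:wegner}
Fix $t,\tau\in(0,1)$ and $K\ge1$. Let $\bz_1,\dots,\bz_n$ be i.i.d.\ $\mathcal N(\bm0,\bI_m)$, and let
$\bu\in\R^n$ be deterministic, with $\|\bu\|\le K\sqrt n$ and $[\bu]\ge\tau$. If $m$ and $n/m$ exceed a
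constant $C(t,\tau,K)$, then the expected number of eigenvalues of
$(nm)^{-1/2}\sum_iu_i(\bz_i\bz_i^\sT-\bI_m)$ in $[-t,t]$ is at most $3tm/\tau$.
\end{lemma}

We model the Hessian as follows. Given $\bz_1,\dots,\bz_n\in\R^m$, two $n\times k$ arrays
$(g_{ij}),(u_{ij})$ and numbers $s_1,\dots,s_k\ge1$, set $\bS:=\diag(s_1,\dots,s_k)\otimes\bI_m$ and
\begin{equation}\label{eq:M}
\bG:=\frac1n\sum_{i=1}^n\bg_i\bg_i^\sT\otimes\bz_i\bz_i^\sT,\quad
\bH:=\frac1{\sqrt{nm}}\sum_{i=1}^n\diag(\bu_i)\otimes(\bz_i\bz_i^\sT-\bI_m),\quad
\bM:=\bS\bG\bS+\bS\bH .
\end{equation}
The matrices $\bS$ and $\bH$ commute, so $\bM$ is symmetric.

\subsection{Deterministic coefficients}

\begin{proposition}\label{prop:fixed}
Fix $\delta,\tau\in(0,1)$ and $K\ge1$. There is $C=C(\delta,\tau,K)$ such that the following holds when
$Cm\le n\le m^2$ and $n\le(1-\delta)km$. Let the $\bz_i$ be i.i.d.\ $\mathcal N(\bm0,\bI_m)$. Let the
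coefficients in \eqref{eq:M} be deterministic and satisfy, for some $\br$ with $\|\br\|\le K\sqrt n$,
\[
|g_{ij}|\le1,\qquad|u_{ij}|\le|r_i|,\qquad[\bu_{\cdot j}]\ge\tau,\qquad1\le s_j\le K .
\]
Then
\[
\P\Big(\Tr\bM_-<\frac{\delta^4\tau^2}{3000}\,km,\ \ \max_i\|\bz_i\|\le2\sqrt m\Big)\le e^{-m^2/C}.
\]
\end{proposition}

\begin{proof}
Let $N:=km$ and $\nu:=N^{-1}\E\Tr\bM_-$. Let $\bPi$ be the orthogonal projector onto the orthogonal
complement of the $n$ vectors $\bS(\bg_i\otimes\bz_i)$. Its rank is at least $\delta N$, and
$\bS\bG\bS\bPi=\bm0$.

\medskip\noindent\textbf{Step 1: The trace on the kernel.}
Write $\bS\bH=\sum_i\bm T_i$, where $\bm T_i$ is the term that involves $\bz_i$. Define $\bPi_i$ like $\bPi$,
but with the $i$-th vector omitted. It is independent of $\bz_i$, and $\E\bm T_i=\bm0$, so
$\E\Tr(\bPi_i\bm T_i)=0$. Moreover, $\bPi_i-\bPi$ is a projector of rank at most one. Hence
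\begin{equation}\label{eq:trace}
\big|\E\Tr(\bPi\bM)\big|\le\sum_i\E\|\bm T_i\|_{\rm op}\le\frac{2Km}{\sqrt{nm}}\sum_i|r_i|\le\omega N,
\qquad\omega:=2K^2\sqrt{m/n},
\end{equation}
where we used $n\le N$.

\medskip\noindent\textbf{Step 2: Upper bound on $\bH\bPi$.}
We have $\bH\bPi=\bS^{-1}\bM\bPi$ and $\|\bS^{-1}\|_{\rm op}\le1$. Therefore
\[
\|\bH\bPi\|_*\le\|\bS^{-1}\bM_+^{1/2}\|_F\,\|\bM_+^{1/2}\bPi\|_F+\Tr\bM_- .
\]
Since $\bM_+=\bM+\bM_-$, the two Frobenius norms satisfy
\[
\|\bS^{-1}\bM_+^{1/2}\|_F^2\le\Tr\bG+\Tr(\bS^{-1}\bH)+\Tr\bM_-,\qquad
\|\bM_+^{1/2}\bPi\|_F^2\le\Tr(\bPi\bM)+\Tr\bM_- .
\]
Now $\E\Tr\bG\le N$ and $\E\bH=\bm0$. By \eqref{eq:trace} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:upper}
N^{-1}\E\|\bH\bPi\|_*\le\sqrt{(1+\nu)(\omega+\nu)}+\nu .
\end{equation}

\medskip\noindent\textbf{Step 3: Lower bound on $\bH\bPi$.}
Let $t:=\delta\tau/6$, and let $N_t$ be the number of eigenvalues of $\bH$ in $[-t,t]$. Lemma
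\ref{lem:wegner}, applied to each diagonal block, gives $\E N_t\le\delta N/2$. The range of $\bPi$ meets the
span of the remaining eigenvectors in dimension at least $\delta N-N_t$. So $\bH\bPi$ has at least that many
singular values larger than $t$, and
\[
N^{-1}\E\|\bH\bPi\|_*\ge t\delta/2=\delta^2\tau/12 .
\]
If $\nu\le1$, the right-hand side of \eqref{eq:upper} is at most $3\sqrt{\omega+\nu}$. In all cases,
therefore, $\omega+\nu\ge\delta^4\tau^2/1296$. For $n/m$ large this yields $\nu\ge\delta^4\tau^2/1500$.

\medskip\noindent\textbf{Step 4: Concentration.}
Up to a deterministic matrix, $\bM=\sum_i\bm W_i\otimes\bz_i\bz_i^\sT$, where the $\bm W_i$ are deterministic
and $\|\bm W_i\|_*\le K^2k(1+|r_i|)/\sqrt{nm}$. Let $F(\bz_1,\dots,\bz_n)$ be the value of $\Tr\bM_-$ after
each $\bz_i$ is projected onto the ball of radius $2\sqrt m$. On that ball,
$\|\bz\bz^\sT-\bz'\bz'^\sT\|_*\le4\sqrt m\,\|\bz-\bz'\|$. Thus $F$ is Lipschitz on $\R^{nm}$, with constant
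\[
4\sqrt m\,\Big(\sum_i\|\bm W_i\|_*^2\Big)^{1/2}\le8K^3k .
\]
Since $n\le m^2$, we also have
\[
|\E F-\nu N|\le\sum_i\|\bm W_i\|_*\;\E\big[\|\bz_1\|^2\bm1_{\|\bz_1\|>2\sqrt m}\big]\le CK^3k .
\]
For $m$ large, $\E F\ge\delta^4\tau^2km/2000$. Gaussian concentration for $F$ completes the proof.
\end{proof}

\subsection{Coefficients that depend on the data}

Let $k=\lceil(1+\eps)n/d\rceil$, so that $n\le kd\le3n$. A \emph{configuration} consists of a vector $\br$
with $\|\br\|\le K\sqrt n$ and, for each $j\le k$, a vector $\bth_j\in\R^d$, a number $s_j\in[1,K]$ and two
$1$-Lipschitz functions $\phi_j,\psi_j:\R\to[-1,1]$. It defines a matrix $\bM$ through \eqref{eq:M}, with
$m=d$, $\bz_i=\bx_i$ and
\[
g_{ij}:=\phi_j(\ip{\bth_j}{\bx_i}),\qquad u_{ij}:=r_i\,\psi_j(\ip{\bth_j}{\bx_i}).
\]

\begin{proposition}\label{prop:unif}
Fix $\eps,\tau\in(0,1)$ and $K\ge1$, and let $\kappa:=c_*\eps^4\tau^2$ for a small enough universal constant
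$c_*>0$. There is $c_1=c_1(\eps,\tau,K)>0$ such that the following holds with high probability. For every
configuration with $\|\bth_j\|\le K$ and $[\bu_{\cdot j}]\ge\tau$ for all $j$, the matrix $\bM$ has at least
$c_1n$ eigenvalues below $-\kappa$.
\end{proposition}

\begin{proof}
\textbf{Step 1: One configuration.}
Fix a deterministic configuration, and a subspace $V\subseteq\R^d$ of dimension $m:=d-k$ that is orthogonal
to all the $\bth_j$. By \eqref{eq:regime} we may assume $k\le\eps d/4$. Then $m\ge d/2$ and
$n\le(1-\eps/3)km$.

Condition on all the $\ip{\bth_j}{\bx_i}$. This fixes the two arrays, while the projections $\bz_i$ of the
$\bx_i$ onto $V$ remain i.i.d.\ standard Gaussian. The compression of $\bM$ to $\R^k\otimes V$ has the form
\eqref{eq:M}, with $u_{ij}$ replaced by $\sqrt{m/d}\,u_{ij}$. Also, (E1) implies $\|\bz_i\|\le2\sqrt m$.
Proposition \ref{prop:fixed}, with parameters $\eps/3$ and $\tau/4$, gives for a universal $c_*$
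\begin{equation}\label{eq:one}
\P\Big(\text{(E1) holds},\ \ \min_j[\bu_{\cdot j}]\ge\tau/2,\ \ \Tr\bM_-<3\kappa kd\Big)\le e^{-d^2/C}.
\end{equation}

\medskip\noindent\textbf{Step 2: A finite family of configurations.}
For $\gamma\in(0,1)$, let $\mathcal F$ be the deterministic family of configurations in which:
\begin{itemize}
\item $\tilde{\br}$ belongs to a $\gamma\sqrt n$-net of the ball of radius $K\sqrt n$, and each $\tilde s_j$
belongs to a $\gamma$-net of $[1,K]$;
\item each $\tilde{\bth}_j$ is a point of the lattice $\gamma d^{-1/2}\mathbb Z^d$ with norm at most $K+1$;
\item each $\tilde\phi_j$ and $\tilde\psi_j$ belongs to a $\gamma$-net of the admissible functions, for the
supremum norm on $\{|v|\le(K+1)\sqrt{2d}\}$.
\end{itemize}
There are at most $(3K/\gamma)^n$ choices for $\tilde{\br}$, at most $(CK/\gamma)^d$ for each lattice point,
and at most $e^{CK\sqrt d/\gamma}$ for each function. Since $kd\le3n$, we get
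$|\mathcal F|\le e^{C(\gamma,K)n}$. When $d^2/n$ is large, a union bound shows that, with high probability,
the event in \eqref{eq:one} occurs for no member of $\mathcal F$. We assume this from now on, together with
(E1) and (E2).

\medskip\noindent\textbf{Step 3: Approximation.}
Take a configuration as in the statement. The residuals may be concentrated on a few samples, so we
approximate $\bth_j$ by random rounding, as in \cite{Liv21}. Round each coordinate independently to one of
its two neighboring lattice values, in such a way that $\E\tilde{\bth}_j=\bth_j$. Then
$\|\tilde{\bth}_j\|\le K+1$ and, averaging over the rounding only,
\[
\E\sum_i(1+r_i^2)\ip{\bth_j-\tilde{\bth}_j}{\bx_i}^2\le\frac{\gamma^2}{d}\sum_i(1+r_i^2)\|\bx_i\|^2
\le4K^2\gamma^2n .
\]
Fix an outcome that satisfies this bound, and replace the other ingredients by their nearest net points. We
obtain a member of $\mathcal F$ such that, for all $j$,
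\[
\|\bg_{\cdot j}-\tilde{\bg}_{\cdot j}\|\vee\|\bu_{\cdot j}-\tilde{\bu}_{\cdot j}\|\le4K\gamma\sqrt n,\qquad
\|s_j\bg_{\cdot j}-\tilde s_j\tilde{\bg}_{\cdot j}\|\vee\|s_j\bu_{\cdot j}-\tilde s_j\tilde{\bu}_{\cdot j}\|
\le5K^2\gamma\sqrt n .
\]
By (E1) and the Cauchy--Schwarz inequality,
\[
\|\bS\bG\bS-\tilde{\bS}\tilde{\bG}\tilde{\bS}\|_*\le\frac{2d}{n}\sum_i2K\sqrt k\,
\big\|(s_jg_{ij}-\tilde s_j\tilde g_{ij})_{j\le k}\big\|\le20K^3\gamma\,kd .
\]
By (E2), and since $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$ on each block,
$\|\bS\bH-\tilde{\bS}\tilde{\bH}\|_*\le5C_0K^2\gamma\,kd$.

Choose $\gamma=\gamma(\eps,\tau,K)$ so that $4K\gamma\le\tau/2$ and $(20K^3+5C_0K^2)\gamma\le\kappa$. Then
$[\tilde{\bu}_{\cdot j}]\ge\tau/2$ for all $j$, so $\Tr\tilde{\bM}_-\ge3\kappa kd$ by Step 2. Hence
$\Tr\bM_-\ge2\kappa kd$.

\medskip\noindent\textbf{Step 4: Counting eigenvalues.}
Since $\bM\succeq\bS\bH$, Weyl's monotonicity principle and (E2) give
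$\|\bM_-\|_F\le\|\bS\bH\|_F\le C_0K^2\sqrt{kd}$. If $\ell$ eigenvalues of $\bM$ lie below $-\kappa$, then
\[
2\kappa kd\le\Tr\bM_-\le\kappa kd+C_0K^2\sqrt{\ell kd}.
\]
Therefore $\ell\ge\kappa^2n/(C_0K^2)^2$.
\end{proof}

\subsection{Concluding the proof}

For $j\in J$, put $\bar a_j:=|a_j|\sqrt{n/d}$, $\rho_j:=\min\{1,\bar a_j\}$ and $s_j:=\max\{1,\bar a_j\}$.
Thus $\bar a_j=\rho_js_j$ and $\varsigma_j=\rho_jd/n$. Consider the configuration formed by $\br$, the
$\bth_j$, the $s_j$ and
\[
\phi_j(v):=\sign(a_j)\sqrt{\rho_j}\,\sigma_j'(v+b_j),\qquad\psi_j(v):=\sign(a_j)\,\sigma_j''(v+b_j).
\]
By \eqref{eq:active} it meets the conditions of Proposition \ref{prop:unif}. Let
$\bxi_j:=\sqrt{\rho_j}\,\bD_j$. In \eqref{eq:hess}, bound $L_i''$ by one, and add and subtract $\|\bD_j\|^2$
from $\ip{\bx_i}{\bD_j}^2$. This gives
\[
\nabla^2\hR_n[\bD,\bD]\le\frac dn\ip{\bxi}{\bM\bxi}+\sum_{j\in J}a_j\beta_j\|\bD_j\|^2 .
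\]
On the span of the eigenvectors provided by Proposition \ref{prop:unif} we have
$\ip{\bxi}{\bM\bxi}\le-\kappa\sum_j\rho_j\|\bD_j\|^2$. This proves \eqref{eq:main}.\qed

\section{Above the threshold: Proofs of Theorems \ref{thm:above}, \ref{thm:sine}}

Both proofs use the following observation. Let $t\in(0,1]$. If $\Err(\bw)>\eta$, and
$|\sigma_j''(v_{ij})|\ge t$ for all but $\eta n/2$ indices $i$, then
\begin{equation}\label{eq:tau}
\tau_j^2\ge t^2\eta/2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:above}}

Suppose that $\bw\in\mathcal W_A$ is a local minimizer with $\Err(\bw)>\eta$. Write $\sigma_j=\sigma$ in case
(a) and $\sigma_j=\sigma_{h_j}$ in case (b). Gaussian convolution preserves Assumption \ref{ass:act},
produces analytic functions, and is injective on bounded continuous functions such as $\sigma''$. So each
$\sigma_j$ satisfies Assumptions \ref{ass:act} and \ref{ass:analytic}. In particular it is not a polynomial.

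\medskip\noindent\textbf{Step 1: No outer weight vanishes.}
Suppose $a_j=0$. A small change of $(\bth_j,b_j)$ then gives another local minimizer, with the same
residuals. Stationarity in $a_j$ at these points shows that $\sum_ir_i\sigma_j(\ip{\bth}{\bx_i}+b)=0$ on an
open set of $(\bth,b)$. By analyticity, this holds everywhere. Differentiating $\ell$ times at $\bth=\bm0$
gives $\sigma_j^{(\ell)}(b)\sum_ir_i\bx_i^{\otimes\ell}=\bm0$ for all $b$ and all $\ell\ge0$. Hence
$\sum_ir_iP(\bx_i)=0$ for every polynomial $P$. The $\bx_i$ are almost surely distinct, so $\br=\bm0$, a
contradiction.

\medskip\noindent\textbf{Step 2: All $\beta_j$ vanish.}
Since $a_j\ne0$, stationarity in $a_j$, $b_j$ and $\bth_j$ gives
\[
\sum_ir_i\sigma_j(v_{ij})=\sum_ir_i\sigma_j'(v_{ij})=\sum_ir_iv_{ij}\sigma_j'(v_{ij})=0 .
\]
In case (a), equation \eqref{eq:ode} yields $\beta_j=0$. In case (b), the heat equation
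$\partial_h\sigma_h=\sigma_h''/2$ gives $0=\partial_{h_j}\hR_n=a_j\beta_j/2$.

\medskip\noindent\textbf{Step 3: The $\tau_j$ are bounded below.}
Choose $T$ such that $\P(|sZ+b|>T)\le\eta/8$ whenever $0\le s\le A$ and $|b|\le A$. The function $\sigma_j''$
has finitely many zeros in $[-T,T]$. Cover them by open intervals of total length at most $\eta/(8A)$. For
$s\ge1/A$, the variable $sZ+b$ falls in these intervals with probability at most $\eta/8$. On the rest of
$[-T,T]$ we have $|\sigma_j''|\ge t$ for some $t>0$.

In case (b), the intervals chosen for one value of $h$ also work for all nearby values. By compactness, $t$
and the number of intervals can be taken uniform over $h\in[1/A,A]$. By (E3), for $n/d$ large, at most
$\eta n/2$ of the $v_{ij}$ fall in the intervals or outside $[-T,T]$. So \eqref{eq:tau} gives
$\tau_j\ge\tau$ for a constant $\tau=\tau(\eta,A,\sigma)>0$.

\medskip\noindent\textbf{Step 4: Concluding.}
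Let $K:=A\sqrt{2/\eps}$. Then $\|\br\|\le K\sqrt n$ by \eqref{eq:resid}. At most $\eps n/(2d)$ neurons have
$|a_j|>K\sqrt{d/n}$, so at least $(1+\eps/2)n/d$ neurons satisfy \eqref{eq:active}. Theorem \ref{thm:hess},
applied with $\eps/2$, gives a direction of strictly negative curvature. This contradicts local
minimality.\qed

\subsection{Proof of Theorem \ref{thm:sine}}

\subsubsection{Stationary points: Proof of point 1}

Let $\bw$ be a critical point with $\hR_{n,\lambda}(\bw)\le B$ and $\Err(\bw)>\eta$. We exhibit a direction
of negative curvature. Set $K:=\max\{\sqrt{2B},\,e^{2B/(\lambda\eps)}\}$, so that $\|\br\|\le K\sqrt n$. By
\eqref{eq:Psi}, at most $\eps k/4$ neurons have $\max\{\sqrt k|a_j|,\|\bth_j\|\}>K$. At least
$(1+\eps/2)n/d$ neurons remain. Let $J$ consist of $\lceil(1+\eps/2)n/d\rceil$ of them. They satisfy the
first two conditions in \eqref{eq:active}, because $k\ge n/d$.

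Next we bound $\tau_j$ below, with a constant that does not depend on $K$. For $s\ge1$, the density of $sZ+b$
modulo $\pi$ is at most $1/\pi+1/\sqrt{2\pi}\le1$. With $t:=\eta/(8\pi)$, it follows that
\[
\P\big(|\sin(sZ+b)|\le t\big)\le\pi t=\eta/8 .
\]
Choose $T$ with $\P(|Z|>T)\le\eta/8$. For $1\le s\le K$, the set
$\{z:|z|>T\text{ or }|\sin(sz+b)|\le t\}$ is a union of at most $KT+4$ intervals, and its Gaussian measure is
at most $\eta/4$. For $n/d$ large, (E3) and \eqref{eq:tau} give
\[
\tau_j^2\ge\tau^2:=\eta^3/(128\pi^2)\qquad\text{for all }j\in J .
\]

Apply Theorem \ref{thm:hess} with $\eps/2$. For $d$ large, the resulting subspace has dimension greater than
$|J|$. It therefore contains some $\bD\ne\bm0$ with $\bD_j\perp\bth_j$ for all $j\in J$. We now collect three
bounds.
\begin{itemize}
\item Since $\sin''=-\sin$, stationarity in $a_j$ and \eqref{eq:Psi} give
\[
a_j\beta_j=-a_j\partial_{a_j}\hR_n=\frac\lambda k\,\sqrt k|a_j|\,\Psi'\big(\sqrt k|a_j|\big)\le\frac{2\lambda}k .
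\]
\item Since $\bD_j\perp\bth_j$ and $\|\bth_j\|>1$, the second derivative of the penalty along $\bD$ equals
\[
\frac\lambda k\sum_{j\in J}\frac{\Psi'(\|\bth_j\|)}{\|\bth_j\|}\,\|\bD_j\|^2\le\frac{2\lambda}k\|\bD\|^2 .
\]
\item Since $|a_j|>k^{-1/2}$ and $d/n\ge1/k$, we have $\varsigma_j\ge1/k$.
\end{itemize}
Together with \eqref{eq:main}, these imply
\[
\nabla^2\hR_{n,\lambda}(\bw)[\bD,\bD]\le\frac1k\Big(4\lambda-c_*(\eps/2)^4\tau^2\Big)\|\bD\|^2 .
\]
The right-hand side is negative when $\lambda\le c\,\eps^4\eta^3$, for a small universal constant $c$.

\subsubsection{Gradient flow: Proof of point 2}

Regard the biases as elements of $\R/2\pi\mathbb Z$. Then $\hR_{n,\lambda}$ is analytic and has compact
sublevel sets in $\mathcal D$, so the flow exists for all positive times. By \L ojasiewicz's theorem
\cite{Loj84}, a gradient trajectory of an analytic function that stays in a compact set converges to a
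critical point.

We also use the following result of \cite{LPP19}. If a $C^1$ map of a manifold to itself has everywhere
invertible differential, then the points whose orbits converge to a fixed point with an eigenvalue of modulus
greater than one form a null set. Apply this to the time-one map of the flow. Its differential at a critical
point is $\exp(-\nabla^2\hR_{n,\lambda})$. So, for almost every $\bw_0$, the Hessian at the limit is positive
semidefinite. The value at the limit is at most $B$, and point 1 applies.\qed

\section{Below the threshold: Proof of Theorem \ref{thm:below}}

We may assume $\eps\le1/2$. In Sections \ref{sec:tangent} to \ref{sec:resid} we take
$k=\lfloor(1-\eps)n/d\rfloor$. Constants may depend on $\eps$ and $\sigma$. The notation $o(1)$ refers to the
limit $n/d\to\infty$, $d^2/n\to\infty$, in which $k\to\infty$ and $k/d\to0$. We write $x_1,\dots,x_d$ for the
coordinates of $\bx\sim\mathcal N(\bm0,\bI_d)$.

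\subsection{The tangent space}\label{sec:tangent}

The functions $1,v,\sigma,\sigma',v\sigma'$ are linearly independent. Indeed, differentiating a non-trivial
relation twice gives a non-trivial equation $(\alpha_0+\alpha_1v)\sigma'''+\alpha_2\sigma''=0$. Its analytic
solutions $\sigma''$ are multiples of an exponential or of a non-negative integer power of a linear function.
Since $\sigma'$ and $\sigma''$ are bounded, this forces $\sigma''=0$, which is excluded.

Let $\varphi_1,\varphi_2,\varphi_3$ be obtained by orthonormalizing $\sigma(\sqrt2z)$, $\sigma'(\sqrt2z)$ and
$z\sigma'(\sqrt2z)$ against $1$ and $z$, in Gaussian $L^2$. Let $\chi(z)$ be $\sigma'(\sqrt2z)$, centered and
scaled to unit variance. It is bounded, so $\varrho:=\E[Z\chi(Z)]$ satisfies $|\varrho|<1$. Define
\[
\mathcal V:=\operatorname{span}\big\{1;\quad x_l\ (l\le d);\quad\varphi_\ell(x_j)\ (\ell\le3,\ j\le k);\quad
\chi(x_j)x_l\ (j\le k,\ l\le d,\ l\ne j)\big\}.
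\]
These generators are orthonormal, with one exception: for $j,l\le k$, the functions $\chi(x_j)x_l$ and
$\chi(x_l)x_j$ have inner product $\varrho^2$. Hence $p:=\dim\mathcal V=kd+d+2k+1$, and
$n/2\le p\le(1-\eps/2)n$ in the range \eqref{eq:regime}. Let $\bxi(\bx)\in\R^p$ list an orthonormal basis of
$\mathcal V$.

\begin{lemma}\label{lem:V}
The following hold.
\begin{enumerate}
\item The function $F(\bx)=\sum_{j\le k}\big\{\mu_j\sigma(\sqrt2x_j)+\sigma'(\sqrt2x_j)(\ip{\bD_j}{\bx}+\mu_j')\big\}$
belongs to $\mathcal V$, and $\E F^2\ge c\sum_j(\mu_j^2+\mu_j'^2+\|\bD_j\|^2)$.
\item Every $F\in\mathcal V$ satisfies $\|F\|_{L^4}\le C\|F\|_{L^2}$.
\item Uniformly over $\bm0\preceq\bB\preceq\bI_p$, we have $\E|\ip{\bxi}{\bB\bxi}-\Tr\bB|=o(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The coefficient of $\chi(x_j)x_l$ in $F$ is a fixed non-zero multiple of $\Delta_{jl}$. The coefficients
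of $\varphi_1(x_j),\varphi_2(x_j),\varphi_3(x_j)$ are a fixed invertible linear function of
$(\mu_j,\mu_j',\Delta_{jj})$. The Gram matrix of the generators is at least $(1-\varrho^2)\bI$.

2. Martingale differences satisfy $\|\sum_lD_l\|_{L^4}^2\le C\sum_l\|D_l\|_{L^4}^2$, by Burkholder's
inequality. This proves the claim when $F$ contains no product term $\chi(x_j)x_l$. For general $F$, reveal
the coordinates one at a time. The $l$-th difference is a sum of at most four orthogonal terms. Each is the
product of one of $x_l,\varphi_1(x_l),\varphi_2(x_l),\varphi_3(x_l)$ with a function of $x_1,\dots,x_{l-1}$ of
the kind just treated. So $\|D_l\|_{L^4}\le C\|D_l\|_{L^2}$, and we apply the inequality once more.

3. The claim does not depend on the basis. Choose $\bxi=(\bxi',\bxi'')$, where
$\bxi'=\bm\chi\otimes(x_l)_{l>k}$ and $\bm\chi=(\chi(x_j))_{j\le k}$. The vector $\bxi''$ has dimension
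$p''=O(d+k^2)=o(p)$. The terms that involve it contribute at most $2p''+2\sqrt{pp''}=o(p)$. Let $\bB'$ be the
block of $\bB$ that acts on $\bxi'$. Given $\bm\chi$, the variable $\ip{\bxi'}{\bB'\bxi'}$ is a Gaussian
quadratic form, with variance at most $2d\|\bm\chi\|^4\le Ck^2d$. Its conditional mean is a quadratic form in
$\bm\chi$ whose matrix has operator norm at most $d$, so that mean has variance at most $Ckd^2$. Both
variances are $o(p^2)$.
\end{proof}

\subsection{The smallest singular value}

\begin{lemma}\label{lem:smin}
With high probability, $\frac1n\sum_iF(\bx_i)^2\ge c\,\E F^2$ for all $F\in\mathcal V$.
\end{lemma}

\begin{proof}
We use most of the sample to control all but a small fraction of the directions. The small-ball method
\cite{KM15}, applied to the rest of the sample, handles the others. Let $\bxi_i:=\bxi(\bx_i)$,
$n_1:=\lceil(1-\eps/4)n\rceil$ and $n_2:=n-n_1\ge\eps n/5$. Note that $p/n_1\le1-\eps/4$. Let
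$\gamma\in(0,1)$ be a constant, chosen below.

\medskip\noindent\textbf{Step 1: The bulk.}
Let $\bSig:=\sum_{i\le n_1}\bxi_i\bxi_i^\sT$ and $T:=\gamma\Tr(\bSig+\gamma p\bI)^{-1}$. By interlacing,
removing or replacing one sample changes $T$ by at most $1/p$. By McDiarmid's inequality,
$\P(|T-\E T|>t)\le2e^{-t^2n/2}$. Put $U:=\bxi_1^\sT(\bSig-\bxi_1\bxi_1^\sT+\gamma p\bI)^{-1}\bxi_1$. These two
facts and Lemma \ref{lem:V}.3 give $\E|U-\E T/\gamma|=o(1)$. By the Sherman--Morrison formula,
\[
p\ge\E\Tr\big(\bSig(\bSig+\gamma p\bI)^{-1}\big)=n_1\,\E\frac U{1+U}
=n_1\Big(\frac{\E T}{\gamma+\E T}+o(1)\Big).
\]
Hence $\E T\le5\gamma/\eps$, and $T\le6\gamma/\eps$ with high probability. Let $\mathcal E$ be the span of the
eigenvectors of $\bSig$ with eigenvalue at most $\gamma p$. Each of them contributes at least $1/(2p)$ to $T$,
so $\dim\mathcal E\le12\gamma p/\eps$.

\medskip\noindent\textbf{Step 2: The remaining directions.}
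Let $\mathcal T$ be the set of unit vectors within distance $\sqrt\gamma$ of $\mathcal E$. A unit vector
$\be\notin\mathcal T$ satisfies $\ip{\be}{\bSig\be}\ge\gamma^2p$. To treat $\mathcal T$, condition on the first
$n_1$ samples, and let $\vartheta(t):=\min\{|t|,1\}$. By Lemma \ref{lem:V}.2 and the Paley--Zygmund inequality,
$\E\vartheta(\ip{\bxi}{\be})\ge c_2$ for every unit vector $\be$, where $c_2>0$ does not depend on $\gamma$.
Symmetrization and contraction give
\[
\E\sup_{\be\in\mathcal T}\Big|\frac1{n_2}\sum_{i>n_1}\vartheta(\ip{\bxi_i}{\be})-\E\vartheta(\ip{\bxi}{\be})\Big|
\le4\,\frac{\sqrt{\dim\mathcal E}+\sqrt{\gamma p}}{\sqrt{n_2}}\le C\sqrt\gamma .
\]
Choose $\gamma$ so that this is at most $c_2/4$. By McDiarmid's inequality, the supremum is at most $c_2/2$
with high probability. Then $\sum_{i>n_1}\ip{\bxi_i}{\be}^2\ge c_2^2n_2/4$ for all $\be\in\mathcal T$.
\end{proof}

\subsection{Choosing the residuals}\label{sec:resid}

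Write $\bar{\bx}_i:=(\bx_i,1)\in\R^{d+1}$.

\begin{lemma}\label{lem:resid}
With high probability, there is $\bu\in[-1,1]^n$ such that $\|\bu\|^2\ge cn$, $\sum_iu_iF(\bx_i)=0$ for all
$F\in\mathcal V$, and
\begin{equation}\label{eq:op}
\max_{j\le k}\Big\|\sum_iu_i\,\sigma''(\sqrt2x_{ij})\,\bar{\bx}_i\bar{\bx}_i^\sT\Big\|_{\rm op}\le C\sqrt{nd}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of $\bu\in[-1,1]^n$ that satisfy \eqref{eq:op}. It is convex and symmetric. Let
$\bu$ be uniform on the cube and independent of the data. For a unit vector $\be$, the variables
$u_i\sigma''(\sqrt2x_{ij})\ip{\bar{\bx}_i}{\be}^2$ are independent, centered and uniformly sub-exponential.
Bernstein's inequality and a $1/4$-net of the sphere show that \eqref{eq:op} fails with probability at most
$e^{-d}$, if $C$ is large. By Markov's inequality, $\operatorname{vol}(\mathcal K)\ge2^{n-1}\ge1$ with high
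probability over the data.

Let $\mathcal L\subseteq\R^n$ be the subspace defined by the orthogonality conditions. Its dimension $m$ is at
least $n-p\ge\eps n/2$. Let $\rho\sqrt n$ be the largest norm of a point of $\mathcal K\cap\mathcal L$. By
Brunn's theorem, this section has the largest volume among all sections of $\mathcal K$ parallel to
$\mathcal L$. The projection of $\mathcal K$ onto $\mathcal L^\perp$ lies in a ball of radius $\sqrt n$. In any
dimension up to $n$, such a ball has volume at most $(2\pi e)^{n/2}$. Hence
$1\le\operatorname{vol}(\mathcal K)\le(2\pi e)^n\rho^m$, and $\rho\ge(2\pi e)^{-2/\eps}$.
\end{proof}

\subsection{Concluding the proof}

Now let $k\le(1-\eps)n/d$ be arbitrary, and let $\bw$ be as in \eqref{eq:point}. We keep the space $\mathcal V$
and the vector $\bu$ constructed above. For a small constant $\gamma\in(0,1)$, define the labels
$y_i:=f(\bx_i;\bw)-\gamma u_i$. Then $\br=\gamma\bu$, so $\hR_n(\bw)\le1/2$ and $\Err(\bw)\ge c\gamma^2$.

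Take a non-zero perturbation $(\dot a_j,\dot{\bth}_j,\dot b_j)_{j\le k}$. Let
$\dot v_j(\bx):=\ip{\dot{\bth}_j}{\bx}+\dot b_j$ and
$D:=\sum_j\{\dot a_j^2+a_j^2(\|\dot{\bth}_j\|^2+\dot b_j^2)\}$. The first two derivatives of the network along
this perturbation are
\[
\dot f=\sum_j\big\{\dot a_j\sigma(\sqrt2x_j)+a_j\sigma'(\sqrt2x_j)\dot v_j\big\},\qquad
\ddot f=2\sum_j\dot a_j\sigma'(\sqrt2x_j)\dot v_j+\sum_ja_j\sigma''(\sqrt2x_j)\dot v_j^2 .
\]
Both $\dot f$ and the first sum in $\ddot f$ belong to $\mathcal V$, so they are orthogonal to $\br$ on the
sample. In particular, the gradient vanishes. By Lemmas \ref{lem:V}.1 and \ref{lem:smin}, and by
\eqref{eq:op}, the second derivative of the risk satisfies
\[
\frac1n\sum_i\dot f(\bx_i)^2+\frac1n\sum_ir_i\ddot f(\bx_i)
\ge cD-C\gamma\sqrt{\frac dn}\sum_j|a_j|\big(\|\dot{\bth}_j\|^2+\dot b_j^2\big)\ge(c-C\gamma)D .
\]
The last step uses $\sqrt{d/n}\le|a_j|$. For $\gamma<c/C$, the Hessian is positive definite.\qed

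\appendix
\section{Random matrix estimates}\label{app}

\subsection{Proof of Lemma \ref{lem:events}}

Property (E1) follows from the chi-squared tail bound and a union bound over $n\le d^2$ samples. The sets
$\{\bx:\ip{\be}{\bx}\in I\}$ form a class of VC dimension $O(d)$. So (E3) follows from the uniform law of large
numbers for VC classes \cite[Section 8.3]{Ver18} and McDiarmid's inequality.

For (E2) we use the following case of \cite[Theorem 1]{ALPT11}. Let $\bY_1,\dots,\bY_N$ be independent centered
vectors in $\R^N$ whose one-dimensional marginals have sub-exponential norm at most $K$. Suppose that
$\max_i\|\bY_i\|\le K\sqrt N$ with probability at least $1-e^{-\sqrt N}$. Then
$\sup_{\|\be\|=1}\sum_i\ip{\bY_i}{\be}^2\le CK^2N$ with probability at least $1-2e^{-c\sqrt N}$.

Take $N=d^2$ and $\bY_i=\bx_i\bx_i^\sT-\bI_d$, adding independent samples if $n<N$. The Hanson--Wright
inequality and the chi-squared tail bound verify the hypotheses, with a universal $K$. The conclusion is the
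dual form of (E2).\qed

\subsection{Proof of Lemma \ref{lem:wegner}}

We derive the self-consistent equation of a deformed semicircle law, in the regime of \cite{BY88}. Let $\bY$ be
the matrix in the statement, and set $w_i:=u_i/\sqrt{nm}$ and $I:=\{i:|u_i|\le\sqrt2K/\tau\}$. At most
$\tau^2n/2$ indices lie outside $I$, so
\[
V:=m\sum_{i\in I}w_i^2\in[\tau^2/2,\,K^2].
\]
Condition on $(\bz_i)_{i\notin I}$, and let $\bY_0$ be the part of $\bY$ formed by those terms. With
$\zeta:=\mathrm it$, define
\[
\bR:=(\bY-\zeta\bI)^{-1},\qquad s:=\frac1m\Tr\bR,\qquad\bar s:=\E s,\qquad
\bQ:=\big(\bY_0-(\zeta+V\bar s)\bI\big)^{-1}.
\]
We have $\Im\bar s>0$, $\|\bR\|_{\rm op}\le1/t$ and $\|\bQ\|_{\rm op}\le1/(t+V\Im\bar s)$. The error terms below
use only these bounds, so they are uniform in $\bY_0$.

For $i\in I$, direct differentiation gives
\[
\nabla_{\bz_i}s=-\frac{2w_i}m\bR^2\bz_i,\qquad
\operatorname{div}_{\bz_i}(\bR\bQ\bz_i)=\Tr(\bR\bQ)-w_i\big(ms\,\bz_i^\sT\bR\bQ\bz_i+\bz_i^\sT\bR^2\bQ\bz_i\big).
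\]
The first identity and the Gaussian Poincar\'e inequality give $\E|s-\bar s|^2=O(m^{-2})$. Gaussian integration
by parts then yields
\begin{align*}
\E\big[\bz_i^\sT\bR\bQ\bz_i-\Tr(\bR\bQ)\big]&=-w_i\Big(m\,\E\big[s\,\bz_i^\sT\bR\bQ\bz_i\big]+O(m)\Big),\\
\E\big[s\,\bz_i^\sT\bR\bQ\bz_i\big]&=\bar s\,\E\Tr(\bR\bQ)+O(1+|w_i|m^2).
\end{align*}
For $i\in I$ we have $|w_i|m=O(\sqrt{m/n})$. Multiplying the first line by $w_i$ and summing over $I$, we obtain
\[
\E\Tr\big((\bY-\bY_0)\bR\bQ\big)=-V\bar s\,\E\Tr(\bR\bQ)+o(m)\qquad\text{as }m,\,n/m\to\infty .
\]
Since $(\bY-\zeta\bI)\bR=\bI$, it follows that
\[
\Tr\bQ=\E\Tr\big((\bY_0-\zeta\bI-V\bar s\bI)\bR\bQ\big)+o(m)=m\bar s+o(m).
\]
Thus $\Im\bar s\le\|\bQ\|_{\rm op}+o(1)\le1/(V\Im\bar s)+o(1)$, which implies $\Im\bar s\le\sqrt2/\tau+o(1)$.
Each eigenvalue in $[-t,t]$ contributes at least $1/(2tm)$ to $\Im s$. Their expected number is therefore at
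most $2tm(\sqrt2/\tau+o(1))\le3tm/\tau$.\qed

\end{document}
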